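# A Newton Derived Method for Quadratic Equations and Inequalities of Nearly Linear Index

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pshenichnyi [15] and Robinson [16] extended Newton's method to systems of equations and inequalities in which the unknowns may outnumber the constraints. Polak and Teodoru [14] stabilized this extension under the hypothesis that Robinson's LI condition holds throughout a level set, and reported that their method often works without it. Where the LI condition fails, some combination of the constraints has zero gradient, and further progress depends on the negative eigenvalues of its Hessian.

This paper shows that, for quadratic systems, enough negative eigenvalues can replace the LI condition altogether, and that they give a polynomial bound on the work. Consider $m$ equations and $q$ inequalities of degree at most two in $n$ real unknowns, with normalized coefficients. Suppose that every unit combination of their quadratic parts, with nonnegative weights on the inequalities, has at least $N$ eigenvalues $\le-\gamma$, where

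$$N\ge C_0(m+q)(\ln T)^9,\qquad T=n+\ln(1/\gamma)+2 .$$

We give a randomized algorithm which uses $T^{O(1)}$ real operations to reach a point from which Newton's method converges quadratically. It needs no initial guess, and the margin $\gamma$ enters only through its logarithm. The bound on $N$ is optimal up to the logarithmic factor.

For equations, Agrachev's index theorem gives the existence of a solution when $N\ge m$ [2, Ch. 20]; see [1] for inequalities. We know of no earlier algorithm that is polynomial in $T$ at a nearly linear index.

- Second order descent methods such as [13] lead to bounds polynomial in $1/\gamma$, which can be exponential in $T$.
- General methods for quadratic systems [4], [9] are polynomial only when $m+q$ is fixed.
- Constructions that make about $m$ vectors orthogonal for all $m$ forms, as in [10], use up about $m^2$ dimensions.
- Barvinok and Rudelson [5] give a spectral condition for solvability, but no algorithm.
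- The algorithm of Montanari and Subag [12] is for random systems.

Our algorithm alternates between drawing a point on a level set from a Gaussian model and fitting a new model around that point. The main step is to show that the fit cannot lose much volume, since a much smaller model would describe the random point too briefly. This is an entropy compression argument in the manner of Moser [17]. The flatness condition below is a relaxed form of the condition in [5], and the rescaling that enforces it is related to Forster's [8]. Steps in the kernel of the Jacobian appear in [12], and random steps with covariances chosen by convex programming appear in [3]. Lemma 2 uses the transport method of Barthe [6]. The published results used in the proofs are stated in the Appendix.

## 2. The Algorithm: Convergence

We seek $z\in\mathbb R^n$ with

$$g(z)=0,\qquad f(z)\le0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^q$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

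**Assumption 1.** The components of $(g,f)$ are polynomials of degree at most two. Let $z^\top Q_\lambda z$, with $Q_\lambda$ symmetric, be the quadratic part of $\lambda\cdot(g,f)$. The system is scaled so that $\|Q_\lambda\|\le|\lambda|$, and so that its value and Jacobian at $0$ have norm at most 1.

**Assumption 2.** We are given $\gamma\in(0,1]$ and an integer $N\ge C_0(m+q)(\ln T)^9$, where $T=n+\ln(1/\gamma)+2$ and $C_0$ is a large absolute constant. For every unit $\lambda$ whose last $q$ components are nonnegative, $Q_\lambda$ has at least $N$ eigenvalues $\le-\gamma$.

We first remove the inequalities. Replace $f^j(z)\le0$ by $f^j(z)+1+|z_j|^2=0$, with new unknowns $z_j\in\mathbb R^N$. Let $\lambda$ be any unit vector. If one of its last $q$ components is at most $-\gamma/4q$, the corresponding block supplies $N$ eigenvalues $\le-\gamma/4q$. Otherwise $\lambda$ is within $\gamma/4$ of a vector whose last $q$ components are nonnegative, and $Q_\lambda$ has $N$ eigenvalues $\le-\gamma/2$. Since $q\le N\le n$, the new value of $T$ is at most the cube of the old one.

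After renaming the parameters, it therefore suffices to solve a quadratic system $h(x)=0$, $h:\mathbb R^n\to\mathbb R^m$, with $\|Q_\lambda\|\le|\lambda|$, $\|h'(0)\|\le1$, $|h(0)|\le n$, and the following property:

$$\text{for every }\lambda,\text{ each subspace of codimension}<N\text{ contains a unit }y\text{ with }y^\top Q_\lambda y\le-\gamma|\lambda|. \tag{2}$$

We use the parameters

$$\ell=\ln T,\quad L=\lceil C_1\ell\rceil,\quad \theta=c_2\ell^{-4},\quad \eta=c_3\theta/L^2,\quad K=C_4L^2/\eta,\quad M=m/\theta,\quad\tau=10^{-4}.$$

We also use $s=\tau^{\bar k/2}$ with an integer $\bar k=O(\ell)$, and numbers $\Lambda$ and $R$. Here $1/s$, $\Lambda$ and $\gamma^2R$ have the order of sufficiently large fixed powers of $T$.

The letter $C$ denotes absolute constants. The exponents in all bounds $T^{O(1)}$ are fixed first, then $C_1,c_2,c_3,C_4$, and finally $C_0$. This order is legitimate because, for $C_0$ large,

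$$L,\ 1/\theta,\ 1/\eta\ \le K,\qquad 24Km\ell\le N\le n\le T,\qquad \ln R\le3T .$$

Fix a level $c\in\mathbb R^m$. A *frame* is a triple $(\bar x,B,D)$, where $B$ and $D$ are invertible matrices of orders $n$ and $m$. It defines coordinates $x=\bar x+B\xi$ and polynomials

$$p(\xi)=D\big(h(\bar x+B\xi)-c\big),\qquad p_i(\xi)=\xi^\top A_i\xi+2a_i^\top\xi+p_i(0).$$

Put $A_\lambda=\sum\lambda_iA_i$, $J(\xi)=\frac12p'(\xi)$ and $J_0(\xi)=J(\xi)-J(0)$. The *Gram matrix* is $(\operatorname{tr}A_iA_j)$. The letter $\zeta$ denotes a standard normal vector, and $\varphi$ is the density of $\bar x+B\zeta$.

A frame is *flat* if its Gram matrix is $I$ and

$$\textstyle\sum A_i^2\preceq\theta I,\qquad\|J(0)\|^2\le\theta .$$

It is *centred* if $|\mathbb Ep(\zeta)|\le s^2$. To *normalize* a frame is to multiply $D$ on the left by the inverse square root of the Gram matrix. If the Gram matrix is $\succeq tI$, this multiplies $\|\sum A_i^2\|$ and $\|J(0)\|^2$ by at most $1/t$.

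Finally, put $w=|x|^2/R$, regarded as a function of $\xi$. Our merit function is

$$\Phi=2\ln|\det B|+K\ln|\det D|-\mathbb Ew(\zeta).$$

**Algorithm**

*Step 0:* Apply Steps R1–R3 below to the frame $(0,I,I/n)$, with $x^*=0$, until none of them applies. Normalize, and set $c=\mathbb Eh(B\zeta)$.

*Step 1:* If $|Dc|\le s^2/2$, replace $c$ by $0$, apply Procedure S, and stop with its output.

*Step 2:* Apply Procedure S to obtain a point $x^*$ with $h(x^*)=c$.

*Step 3:* Apply Procedure R to obtain a new frame, and go to Step 1.

**Procedure S (sampling)**

*Data:* A flat, centred frame. Put $\chi(\xi)=|\xi|^2-w(\xi)$, let $H$ be the matrix of its quadratic part, and let $\mathcal L=\operatorname{span}(A_1,\dots,A_m,H)$. Put $t_k=(1-\tau)\tau^{k-1}$, so that $t_1+\dots+t_{\bar k}+s^2=1$.

*Step S0:* Set $\xi_0=0$ and $\Gamma_1=I$.

*Step S1:* For $k=1,\dots,\bar k$, draw an independent $\zeta_k$ and set

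$$y_k=\Gamma_k^{1/2}\zeta_k,\qquad \xi_k=\xi_{k-1}+\sqrt{t_k}\,y_k,\qquad b_k=\big(p(\xi_k)-\mathbb E_{k-1}p(\xi_k)\big)/t_k .$$

Here $\mathbb E_{k-1}$ is expectation given the earlier draws. Let $P_k$ be the projector on the row space of $J(\xi_k)$, and let $\Pi_k=I-P_k$. If $k<\bar k$, find a symmetric $Y=\Pi_kY\Pi_k$, with $\|Y\|\le\frac12$ and $\|Y\|_F^2\le M$, such that $\Gamma_{k+1}=\Pi_k+Y+s^2P_k$ satisfies

$$\operatorname{tr}X\Gamma_{k+1}=\operatorname{tr}X(I-A_{b_k}/\tau)\quad\text{for all }X\in\mathcal L. \tag{3}$$

*Step S2:* Draw $y=\Pi_{\bar k}\zeta$ and set $\xi'=\xi_{\bar k}+sy$.

*Step S3:* Starting at $\xi'$, iterate $\xi\leftarrow\xi-\frac12J(\xi_{\bar k})^+p(\xi)$. Return the limit $\xi^*$ and $x^*=\bar x+B\xi^*$.

*Comment:* The procedure restarts at S0 as soon as a matrix $Y$ is not found or one of the following tests fails.

- (a) The singular values of $J(\xi_k)$ lie in $[0.9,1.1]$.
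- (b) $|y_k|\le2\sqrt n$, $|y|\le2\sqrt n$ and $|b_k|\le n$.
- (c) $|y_k|^2-|\zeta_k|^2-\operatorname{tr}(\Gamma_k-I)\le M$.
- (d) $\chi(\xi_{\bar k})\ge\mathbb E\chi(\zeta)-2$.

Step S3 is Newton's method with a frozen Jacobian. It is truncated in Section 3.

**Procedure R (refitting)**

*Data:* A frame and a point $x^*$. Throughout, $\xi^*$ denotes the coordinates of $x^*$ in the current frame. A unit vector $e$ is *prominent* if $(e^\top\xi^*)^2>L$. There are four operations.

- *Shift along $e$:* add $kBe$ to $\bar x$, where $k$ is the integer nearest to $e^\top\xi^*$.
- *Halve on a subspace $E$:* replace $B$ by $B(I-\frac12P_E)$, where $P_E$ is the projector on $E$.
- *Cut along $e$:* shift along $e$, then halve on its span.
- *Double a unit vector $\lambda$:* replace $D$ by $(I+\lambda\lambda^\top)D$.

After each operation, return to R1. All eigenbases, singular vectors and solutions of subproblems are chosen by fixed rules that depend on the frame alone.

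*Step R1:* If $\|\sum A_i^2\|>\eta$, cut along a top eigenvector of $\sum A_i^2$.

*Step R2:* If $\|J(0)\|^2>4L\eta$, take unit vectors with $\lambda^\top J(0)e=\|J(0)\|$. If $A_\lambda e\neq0$ and its direction is prominent, shift along that direction. Otherwise cut along $e$.

*Step R3:* If the Gram matrix has an eigenvalue below 1, let $\lambda$ be a corresponding unit eigenvector. If a vector in the eigenbasis of $A_\lambda$ is prominent, shift along it. Otherwise double $\lambda$.

*Step R4:* For $|\lambda|\le\Lambda$ and $0\preceq Z,Z'\preceq\Lambda I$, define

$$v(\xi)=\lambda^\top p(\xi)+\xi^\top(Z-Z')\xi-2L\operatorname{tr}Z+\tfrac1{10}\big(\operatorname{tr}Z'-L\|Z'\|\big).$$

Find such a triple for which $w+v=(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)+\text{const}$ with $\Sigma\succ0$, and

$$\mathbb E'v\ge v_{\max}-1,\qquad v_{\max}=\max_{\tilde v}\mathbb E'\tilde v\ \ge0 . \tag{4}$$

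Here $\mathbb E'$ is expectation under the normal law with mean $\mu$ and covariance $\Sigma$, and $\tilde v$ ranges over the polynomials given by all admissible triples. Let $E_k$ be the span of the top $k$ eigenvectors of $Z'$. Apply the first of the following that is possible.

- If a vector in the eigenbasis of $Z$ is prominent, shift along it.
- If $|P_{E_k}\xi^*|^2<(k-L)/10$ for some $k$, halve on $E_k$.
- Return the normalization of $(\bar x+B\mu,\ B\Sigma^{1/2},\ D)$.

The convergence proof has four stages. We first bound $\Phi$ from above, and then bound the mass that a Gaussian model can put on the level set. Next we show that the output of Procedure S is widely spread. Comparing the last two facts shows that $\Phi$ increases in every round.

**Lemma 1.** Consider any frame, and put $\alpha^2=\sum\|A_i\|_F^2$.

(i) If $|B^{-1}y|^2\le|y|^2/\sigma$ on a subspace of codimension less than $N$, then $\|D\|\le\alpha/(\gamma\sigma)$.

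(ii) Let $\beta\ge\max(1,\|B\|^2)$ and $u=n\ln\beta-2\ln|\det B|\ge0$. Then

$$\ln|\det D|\le m\ln(\alpha/\gamma)+mu/N . \tag{5}$$

(iii) For a flat frame, with $\beta=R(1+\mathbb Ew)$, we have $\Phi\le T^3-\frac12(u+\mathbb Ew)$.

*Proof:* (i) For a unit $\lambda$, apply (2) to $D^\top\lambda$. This gives $\alpha\ge\|A_\lambda\|\ge\gamma\sigma|D^\top\lambda|$.

(ii) Let $\sigma$ be the $N$-th smallest eigenvalue of $BB^\top$. Then $\det BB^\top\le\sigma^N\beta^n$, so $\sigma\ge e^{-u/N}$. Now use (i) and $|\det D|\le\|D\|^m$.

(iii) We have $\|B\|^2\le R\,\mathbb Ew$, $\alpha^2=m$ and $Km\le N/2$. By (5),

$$\Phi\le n\ln R+n\ln(1+\mathbb Ew)+Km\ln(m/\gamma)-u/2-\mathbb Ew .$$

The claim follows since $n\ln(1+t)-t/2\le n\ln2n$ for $t\ge0$. □

Call a flat frame *moderate* if $\Phi\ge-T^6$. For such a frame, Lemma 1 shows that $u$, $\mathbb Ew$ and $\big|\ln|\det D|\big|$ are $T^{O(1)}$. The same then holds for the coefficients of $w$ and $\chi$.

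Let $\omega$ be the measure $\delta(h(x)-c)\,dx$ on the regular points of $\{h=c\}$, that is, surface measure divided by $\det(h'h'^\top)^{1/2}$.

**Lemma 2.** If a frame has Gram matrix $\succeq I$ and $\sum A_i^2\preceq I/12$, then $\int\varphi\,d\omega\le n^m|\det D|$.

*Proof:* Normalizing preserves the hypotheses and does not increase $|\det D|$, so let the Gram matrix be $I$. The characteristic function of $p(\zeta)$ has modulus at most $\det(I+4A_\lambda^2)^{-1/4}$.

Put $\psi(t)=t/\sqrt{1+t^2}$ and $F_i(\lambda)=\operatorname{tr}A_i\psi(A_\lambda)$, so that $|F|\le\sqrt n$. Work in an eigenbasis of $A_\lambda$, with eigenvalues $\nu_a$. The vectors $r_{ab}=((A_i)_{ab})_i\in\mathbb R^m$ satisfy $\sum_{a,b} r_{ab}r_{ab}^\top=I$ and $\sum_b|r_{ab}|^2\le1/12$. Differentiation gives

$$F'(\lambda)=\sum_{a,b}\psi[\nu_a,\nu_b]\,r_{ab}r_{ab}^\top ,$$

where the divided difference $\psi[\nu_a,\nu_b]$ is at least $\big((1+\nu_a^2)(1+\nu_b^2)\big)^{-3/2}$. Thus $F'$ is positive definite, so $F$ is injective. By (A5),

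$$\det F'(\lambda)\ge\prod_a(1+\nu_a^2)^{-1/4}.$$

Hence the modulus of the characteristic function has integral at most the volume of a ball of radius $\sqrt n$ in $\mathbb R^m$. It follows that $h(\bar x+B\zeta)$ has density at most $n^m|\det D|$.

By the coarea formula, the asserted bound holds for almost every level $c$. If $\varphi$ is multiplied by a continuous cutoff with compact support in the regular set, the integral becomes continuous in $c$. So the bound holds at every level. □

For symmetric $X$, define

$$|||X|||=\min\{\|X_1\|_1+\sqrt M\|X_2\|_F:\ X=X_1+X_2\}.$$

Then $\|X\|_F\le|||X|||\le\|X\|_1$, and the dual norm is $\max(\|Y\|,\|Y\|_F/\sqrt M)$. Let $\mathcal B$ be the unit ball of $|||\cdot|||$ in $\mathcal L$, and define the seminorm $\mathcal N(y)=\max_{X\in\mathcal B}\|XJ_0(y)^\top\|_1$.

**Lemma 3.** In a flat frame,

$$\mathbb E\|J_0(\zeta)J_0(\zeta)^\top-I\|\le C\sqrt\theta\,\ell,\qquad \mathbb E\,\mathcal N(\zeta)\le C\sqrt\theta\,\ell .$$

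*Proof:* Flatness gives $\|J_0(y)\|_F^2\le\theta|y|^2$ and $|\sum_jA_jy_j|^2\le\theta\sum_j|y_j|^2$.

Let $W=J_0(\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Then $\mathbb EWW^\top=I$ and $\mathbb EW^\top W\preceq\theta I$, so $\mathbb E\|W\|\le C\sqrt\ell$ by (A1). Let $\rho$ be the norm of the map $\lambda\mapsto A_\lambda W^\top$, with the Frobenius norm on its range. For unit $\lambda$ we have $\mathbb E\|A_\lambda W^\top\|_F^2\le\theta$. The adjoint map sends a matrix with columns $y_j$ and Frobenius norm 1 to a vector with second moment

$$\textstyle\sum_i\big|\sum_jA_jA_iy_j\big|^2\le\theta^2 .$$

Hence $\mathbb E\rho\le C\sqrt{\theta\ell}$ by (A1). Given $W$, the Gaussian matrix $J_0(\zeta)W^\top$ has variance parameters at most $\rho^2$ and $\theta\|W\|^2$. Thus $\mathbb E\|J_0(\zeta)W^\top\|\le C\sqrt\theta\,\ell$, and decoupling (A3) gives the first bound.

For the second bound, fix $X=X_1+X_2$. Since $\mathbb E|J_0(\zeta)e|^2\le\theta$ for unit $e$, we have

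$$\mathbb E\|X_1J_0^\top\|_1\le\sqrt\theta\|X_1\|_1,\qquad \mathbb E\|X_2J_0^\top\|_1\le\sqrt m\,\mathbb E\|X_2J_0^\top\|_F\le\sqrt{m\theta}\|X_2\|_F .$$

So $\|XJ_0(\zeta)^\top\|_1$ has mean at most $\sqrt\theta\,|||X|||$. Its Lipschitz constant in $\zeta$ is at most $\sqrt\theta\|X\|_F$.

A standard normal element of $\mathcal L$ is a standard normal combination of the $A_i$ and of at most one further matrix of Frobenius norm 1. By (A1), its expected dual norm is at most $C$. By (A4), $\mathcal B$ therefore has a $2^{-k}$-net in the Frobenius norm with at most $\exp(C4^k)$ points. For $k=0$ take the net $\{0\}$.

Write each $X\in\mathcal B$ as a sum of differences of successive net points, for $k\le\lceil\log_2n\rceil$, plus a remainder. A difference at level $k$ lies in $2\mathcal B$ and has Frobenius norm at most $3\cdot2^{-k}$. By (A2), the expected maximum over each level is at most $C\sqrt\theta$. The remainder contributes at most $\mathbb E\|J_0\|_F/n\le\sqrt m/n\le\sqrt\theta$. Summing over the levels finishes the proof. □

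**Lemma 4.** On a moderate centred frame, Procedure S makes $T^{O(1)}$ attempts in expectation. Its output satisfies $h(x^*)=c$, $|\xi^*|\le3\sqrt n$ and

$$\chi(\xi^*)\ge\mathbb E\chi(\zeta)-3. \tag{6}$$

The singular values of $J(\xi^*)$ lie in $[\frac12,2]$. The law of $x^*$ has density at most $e^{CM\ell}|\det D|^{-1}\varphi$ with respect to $\omega$.

*Proof:* Call an event *negligible* if its probability is below any prescribed fixed power of $1/T$, once the constants are suitably chosen. Suppose that an attempt has reached stage $k$, so that $\Gamma_k\preceq\frac32I$.

*Tests (a)–(c).* The singular values of $J_0(y)$ are $\sqrt\theta$-Lipschitz in $y$. By Lemma 3 and (A2), outside a negligible event those of $J_0(y_1)$ lie in $[0.98,1.02]$, and $\|J_0(y_k)\|\le2$. Since $\sum_{k\ge2}\sqrt{t_k}<0.011$ and $\|J(0)\|\le\sqrt\theta$, test (a) is passed.

We have

$$b_k=(y_k^\top A_iy_k-\operatorname{tr}A_i\Gamma_k)_i+2t_k^{-1/2}J(\xi_{k-1})y_k .$$

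The last term is Gaussian with covariance $\preceq CI$, because $s^2\le t_k$. After decoupling, the first term is conditionally Gaussian with covariance $\preceq C\|J_0(y_k')\|^2I$, where $y_k'$ is an independent copy of $y_k$. By (A1)–(A3),

$$\mathbb E_{k-1}\|A_{b_k}\|\le C\sqrt{\theta\ell},\qquad\mathbb E_{k-1}|b_k|^2\le Cm .$$

By the tail bound in (A3), outside a negligible event the quantities $\|A_{b_k}\|$, $|b_k|/\sqrt M$ and $\mathcal N(y_k)$ are all at most $C\sqrt\theta\,\ell^2$. For $c_2$ small, this is less than $\tau/1000$. Test (b) follows from this and (A2). The left side of test (c) has mean zero and variance at most $4M$, so test (c) follows from (A3).

*The matrix $Y$.* For $X\in\mathcal L$ we have $\|XJ(0)^\top\|_1\le\sqrt\theta\,|||X|||$. Together with test (a) and the bounds on $\mathcal N(y_1),\dots,\mathcal N(y_k)$, this gives

$$\|XP_k\|_1\le2\|XJ(\xi_k)^\top\|_1\le|||X|||/20 .$$

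Hence $|||\Pi_kX\Pi_k|||\ge0.9\,|||X|||$. The functional

$$\Pi_kX\Pi_k\mapsto\operatorname{tr}X\big((1-s^2)P_k-A_{b_k}/\tau\big),\qquad X\in\mathcal L,$$

is therefore well defined and has norm at most $\frac14$. Extend it by the Hahn–Banach theorem, and compress the representing matrix by $\Pi_k$. The result is a solution $Y$ of (3) with dual norm at most $\frac14$. With this margin, the ellipsoid method finds an admissible $Y$.

*Test (d).* By (3) and $t_{k+1}=\tau t_k$, the sums telescope:

$$p(\xi_{\bar k})=\mathbb Ep(\zeta)-s^2(\operatorname{tr}A_i)_i+t_{\bar k}b_{\bar k},\qquad \chi(\xi_{\bar k})=\mathbb E\chi(\zeta)-s^2\operatorname{tr}H+\Delta, \tag{7}$$

where

$$\Delta=\sum_{k\le\bar k}\big(\chi(\xi_k)-\mathbb E_{k-1}\chi(\xi_k)\big)-\sum_{k<\bar k}t_k\operatorname{tr}HA_{b_k}.$$

If an attempt fails at some stage, stop both sums after the terms of that stage. Then $\Delta$ has mean zero and variance $T^{O(1)}$. By Cantelli's inequality, $\Pr(\Delta\ge-1)\ge1/(1+\operatorname{Var}\Delta)$. All other failures are negligible, so an attempt succeeds with probability at least $T^{-O(1)}$.

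*Step S3.* By (7) and test (b), $|p(\xi')|\le s^2T^2\le s/100$. On the ball of radius $s$ about $\xi'$, the matrix $J$ differs from $J(\xi_{\bar k})$ by at most $3s\sqrt n$. So the iteration, which moves only in the row space of $J(\xi_{\bar k})$, contracts with ratio below $\frac12$. Its limit is

$$\xi^*=\xi_{\bar k}+s(y+y^\perp),$$

where $y^\perp$ lies in that row space and $|y^\perp|\le1$. Since $s$ is small, this gives all the assertions except the density bound.

*The density.* Compare the procedure with a process in which every $y_k$ is standard normal. By test (c), the density ratio at stage $k$ is

$$\exp\tfrac12\big(|y_k|^2-|\zeta_k|^2-\ln\det\Gamma_k\big)\le\exp\tfrac12\big(M+\|Y\|_F^2+2m\ln(1/s)\big)\le e^{2M}.$$

Now condition on $y_1,\dots,y_{\bar k}$. The set $\{p=0\}$ is locally a graph over $y$. On this graph $\delta(p)\,d\xi\ge4^{-m}s^{n-m}dy$, because $\|p'\|\le4$. So the density of $\xi^*$ with respect to $\delta(p)\,d\xi$ is at most $(4s\sqrt{2\pi})^me^{1/2}\le1$ times the normal density with mean $\xi_{\bar k}$ and covariance $s^2I$.

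Integrate over $y_1,\dots,y_{\bar k}$ and use $\sum t_k+s^2=1$. The result is at most $e^{2M\bar k}$ times the standard normal density. Conditioning on success costs a further factor $T^{O(1)}$, and returning to the coordinates $x$ gives the stated bound. □

**Lemma 5.** Suppose that the coefficients of $p$ and $w$ are $T^{O(1)}$. Then a triple satisfying (4) exists and can be computed in $T^{O(1)}$ operations.

*Proof:* Let $\Psi(\lambda,Z,Z')$ be the supremum, over all normal laws, of $\ln\det\Sigma-\mathbb E'(w+v)$. This is a convex function on the compact set of triples. It is finite exactly when the quadratic part $G$ of $w+v$ is positive definite, for example at $(0,I,0)$. In that case the supremum is attained by the law described in Step R4, and

$$\Psi=-\ln\det G-n-\min(w+v).$$

Thus $\Psi\to\infty$ as $G$ becomes singular, and $\Psi$ attains its minimum.

Apart from the convex term $L\|Z'\|/10$, the function $\Psi$ is smooth, and its derivative is found by holding the maximizing law fixed. The optimality condition therefore reads $\mathbb E'v=v_{\max}$.

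On the sublevel set of $(0,I,0)$ we have $G\succeq\exp(-T^{O(1)})I$. So the first two derivatives of the smooth part are at most $\exp(T^{O(1)})$ near this set. A minimizer of accuracy $\exp(-T^{O(1)})$ then satisfies (4), and the ellipsoid method (A6) provides one. □

**Lemma 6.** Apply Steps 2 and 3 to a moderate centred frame. With probability at least $1-T^{-10}$, Procedure R stops after $T^{O(1)}$ operations and returns a flat frame with $|\mathbb Ep(\zeta)|\le s^2/2$. Moreover, on this event either the new frame has $|Dc|\le s^2/2$, or $\Phi$ has increased by at least 1.

*Proof:* The subscript $0$ refers to the frame in which $x^*$ was drawn. At any moment, let $j$ be the number of operations performed. Let $a$ of them be cuts, $b$ shifts that are not part of a cut, and $d$ doublings. Let $V$ be the total dimension halved in Step R4. Each such halving has dimension greater than $L$, so

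$$j\le a+b+d+V/L .$$

We follow the procedure for at most $j_{\max}$ operations, where $j_{\max}$ is a large fixed power of $T$. Part 3 shows that this limit is not reached.

*1. Counting the cuts.* Put

$$\mathcal P=\textstyle\sum\|A_i\|_F^2+\|J(\xi^*)\|_F^2 .$$

Initially $\mathcal P\le5m$. Since $J(\xi^*)=\frac12Dh'(x^*)B$, shifts leave $\mathcal P$ unchanged and halvings do not increase it.

A cut in R1 lowers $\mathcal P$ by at least $\frac34\eta$. Before a cut in R2 we have $|A_\lambda e|\le\sqrt\eta$, so

$$\lambda^\top J(\xi^*)e=\|J(0)\|+\xi^{*\top}A_\lambda e\ge\sqrt{L\eta}.$$

This cut also lowers $\mathcal P$ by at least $\frac34\eta$. Before a doubling we have $\|A_\lambda\|_F^2<1$, $|A_\lambda\xi^*|^2\le L$ and $\|J(0)\|\le1$. So a doubling raises $\mathcal P$ by at most $10L$. Hence, at all times,

$$\mathcal P\le5m+10Ld,\qquad a\le2(5m+10Ld)/\eta . \tag{8}$$

*2. Compression.* Shifts do not increase $|\xi^*|^2$, and the halvings performed increase it by less than their dimension. So $|\xi^*|^2\le9n+a+V$.

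Each operation is specified by its type, an index at most $n$, and an integer of size $T^{O(1)}$. These specifications and the initial frame determine every later frame, with no further reference to $x^*$. Thus, for some absolute constant $\kappa$, there are at most $T^{(\kappa-1)j}$ possible records of $j$ operations. Each record determines the current frame and at most one returned frame.

Fix one of these frames which satisfies the hypotheses of Lemma 2. By Lemmas 2 and 4, for every $t$,

$$\Pr\big(\varphi(x^*)>e^t\varphi_0(x^*)\big)\le e^{CM\ell-t}|\det D_0|^{-1}\int\varphi\,d\omega\le e^{CM\ell-t}\,n^m\,\frac{|\det D|}{|\det D_0|}.$$

Sum over all records. With probability at least $1-T^{-10}$, all such frames simultaneously satisfy

$$\ln\frac{\varphi(x^*)}{\varphi_0(x^*)}\le\kappa\ell j+\ln\frac{|\det D|}{|\det D_0|}+CM\ell . \tag{9}$$

We assume this from now on.

Up to a constant, $\ln\varphi(x^*)=-\ln|\det B|-\frac12|\xi^*|^2$. A cut raises this by at least $\ln2-\frac38$. A shift along a prominent vector raises it by at least $\frac12(L-\frac14)$. A halving on $E_k$ raises it by at least $(\ln2-0.15)k$. So the left side of (9) is at least $0.3(a+Lb+V)$.

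Inequality (9) applies whenever R4 is entered. Taking $L\ge10\kappa\ell$, we obtain at those moments

$$0.2(Lb+V)\le0.1L(a+d)+d+CM\ell .$$

Combining this with (8), and taking $C_4$ large, gives

$$a+V+\kappa\ell j+d+CM\ell\le K(m+d)/3 . \tag{10}$$

*3. Termination.* Between two entries to R4, $V$ grows by at most $n$. By (8) and (10), $a+V\le K(m+d)+n$ at all times. The norm of $B$ never increases. So (5), with the value of $\beta$ from the initial frame, gives

$$d\ln2+\ln|\det D_0|\le m\ln\frac{\sqrt{5m+10Ld}}{\gamma}+\frac mN\big(u_0+2K(m+d)+2n\big).$$

Since $Km/N\le1/24$ and the initial frame is moderate, $d=T^{O(1)}$. The same follows for $a$ and $V$. It follows for $b$ because each of those shifts lowers $|\xi^*|^2$ by at least 1. These exponents do not depend on $j_{\max}$, so the procedure stops before that limit.

The coefficients of $p$ and $w$ in Step R4 are $T^{O(1)}$, because $p(\xi^*)=0$ and because $|\xi^*|$, $w(\xi^*)$ and $\|B\|^2/R$ are $T^{O(1)}$. Thus Lemma 5 applies.

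*4. The returned frame.* Consider the last visit to R4. No vector in the eigenbasis of $Z$ is prominent, so $\xi^{*\top}Z\xi^*\le L\operatorname{tr}Z$. Summation by parts over the eigenvalues of $Z'$ gives $\xi^{*\top}Z'\xi^*\ge(\operatorname{tr}Z'-L\|Z'\|)/10$. Since $p(\xi^*)=0$, it follows that $v(\xi^*)\le-L\operatorname{tr}Z$.

Let $r=(\xi^*-\mu)^\top\Sigma^{-1}(\xi^*-\mu)$. Then $r-n=(w+v)(\xi^*)-\mathbb E'(w+v)$, and (4) gives

$$0\le r\le n+w(\xi^*)-\mathbb E'w-L\operatorname{tr}Z-v_{\max}+1 . \tag{11}$$

In particular $v_{\max}\le n+w(\xi^*)+1$. For $\Lambda$ large, therefore, $v_{\max}/\Lambda\le s^2/100$.

Now insert particular triples into the definition of $v_{\max}$: first $\lambda$ alone, then $Z=\Lambda ee^\top$ alone, and then $Z'=\Lambda P_E$ alone, with $\dim E=2L$. We find

$$|\mathbb E'p|\le s^2/100,\qquad \Sigma+\mu\mu^\top\preceq3LI,\qquad \operatorname{tr}P_E(\Sigma+\mu\mu^\top)\ge L/10-1 .$$

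By the last inequality and interlacing, $\Sigma$ has at most $2L$ eigenvalues below $1/30$. Since none of R1–R3 applies, every unit vector $\tilde\lambda$ satisfies

$$\|\Sigma^{1/2}A_{\tilde\lambda}\Sigma^{1/2}\|_F^2\ge(1-4L\eta)/900\ge1/1000 .$$

Also $\sum(\Sigma^{1/2}A_i\Sigma^{1/2})^2\preceq9L^2\eta I$ and $\|J(\mu)\Sigma^{1/2}\|^2\le CL^2\eta$. So the Gram matrix before normalization lies between $I/1000$ and $nI$.

For $c_3$ small, the returned frame $(\bar x_1,B_1,D_1)$ is therefore flat and has $|\mathbb Ep(\zeta)|\le s^2/2$. It also satisfies

$$\|D_1\|\le32\|D\|,\qquad d\ln2-m\ell\le\ln\frac{|\det D_1|}{|\det D_0|}\le d+4m . \tag{12}$$

*5. The increase of $\Phi$.* Let $r_0$ be the initial value of $|\xi^*|^2$. Apply (9) to the returned frame, and use (10) and (12):

$$2\ln|\det B_0|-2\ln|\det B_1|+r_0-r\le\tfrac23K(m+d).$$

By (6), $r_0-|x^*|^2/R\ge n-\mathbb E_0w-3$, where $\mathbb E_0w$ is the mean of $w$ in the initial frame. Adding (11) and using (12) again, we get

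$$\Phi_1-\Phi_0\ge L\operatorname{tr}Z-4-\tfrac23K(m+d)+K(d\ln2-m\ell)\ge L\operatorname{tr}Z-2Km\ell .$$

If $L\operatorname{tr}Z\ge N/6$, the right side is at least $N/12\ge1$.

Suppose instead that $L\operatorname{tr}Z<N/6$. Then fewer than $N$ eigenvalues of $Z$ exceed $1/6L$. On the other hand,

$$A_\lambda+B^\top B/R+Z-Z'=\Sigma^{-1}\succeq I/3L .$$

Put $\hat\lambda=D^\top\lambda$. It follows that, on a subspace of codimension less than $N$,

$$y^\top Q_{\hat\lambda}y+|y|^2/R\ge|B^{-1}y|^2/6L .$$

By (2), this forces $|\hat\lambda|\le1/(\gamma R)$. The same inequality then gives $|B^{-1}y|^2\le12L|y|^2/(\gamma R)$ on that subspace. Since $\sum\|A_i\|_F^2\le n$, Lemma 1(i) yields

$$\|D\|\le12L\sqrt n/(\gamma^2R).$$

Step 0 produces $\|B\|\le1$, so $|c|\le2n$. By (12) and the choice of $R$, we conclude that $|D_1c|\le s^2/2$. □

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $0.9$ the Algorithm stops after at most $2T^6$ rounds, at a solution of $h(x)=0$ where $h'$ has full row rank.

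*Proof:* In Step 0 we have $\xi^*=0$ throughout, so only cuts and doublings occur. Initially $\mathcal P\le5m$, so (8) holds. Inequality (5), with $\beta=1$, gives $d\le T^3$, and then $a\le T^5$.

The resulting normalized frame is flat, and $\mathbb Ep(\zeta)=0$ by the choice of $c$. In any flat frame, $|\lambda|=\|A_\lambda\|_F\le\sqrt n\|B\|^2|D^\top\lambda|$, so

$$\|D^{-1}\|\le\sqrt n\,\|B\|^2 . \tag{13}$$

Hence the first frame has $\Phi\ge-T^6$.

By Lemma 6, each successful round either leads to the exit in Step 1 or increases $\Phi$ by at least 1. In either case the new frame is moderate, except that in the last round $\Phi$ may fall by at most $2Km\ell\le T$. Such a fall does not affect any of the bounds $T^{O(1)}$. By Lemma 1, $\Phi\le T^3$. So there are at most $2T^6$ rounds, and the total probability of failure is at most $2T^{-4}$.

At the exit, both $|\mathbb Ep(\zeta)|$ and $|Dc|$ are at most $s^2/2$. The frame is therefore centred for the level $0$, and Lemma 4 completes the proof. □

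## 3. Rate of Convergence and Efficiency

We count arithmetic operations and comparisons on real numbers, square roots, logarithms, standard normal draws and eigendecompositions of symmetric matrices. The convex subproblems need only the approximate solutions already described. It remains to truncate Step S3.

During Procedure R, the singular values of $B$ stay between $\exp(-T^{O(1)})$ and $\exp(T^{O(1)})$. Step S3 contracts with ratio below $\frac12$. After $T^{O(1)}$ iterations it therefore gives the coordinates of $x^*$, in all these frames, to within any prescribed fixed power of $1/T$.

Run the tests and roundings of Procedure R with this approximation, and keep the exact point $x^*$ in the analysis. Inequality (9) is unaffected, since it covers all possible records. The estimates leading to (8) and (10) have room for such errors. Inequality (11) changes by at most 1. So Lemma 6 and Theorem 1 remain valid.

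**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1/3$. With probability at least $\frac12$, the Algorithm followed by Newton's method finds $z$ with

$$|g(z)|\le\varepsilon,\qquad f(z)<0,$$

in $T^{O(1)}(1+\ln\ln(1/\varepsilon))$ operations. The Newton iterates converge quadratically to an exact solution of (1).

*Proof:* By Lemmas 4–6, Theorem 1 and Markov's inequality, with probability at least $\frac12$ the Algorithm ends within $T^{O(1)}$ operations. It then supplies a flat frame at level $0$ and a point $\xi$ with $|p(\xi)|\le s$, at which the singular values of $J$ exceed $0.8$.

While these singular values exceed $\frac12$, the Newton step $y=-p'(\xi)^+p(\xi)$ has $|y|\le|p(\xi)|$. Since the $A_i$ are orthonormal,

$$|p(\xi+y)|=|(y^\top A_iy)_i|\le|y|^2\le|p(\xi)|^2 .$$

The steps have total length at most $2s$, so the bound on the singular values persists. By (13), $|h|\le\exp(T^{O(1)})|p|$. Finally, $|h|\le\varepsilon$ implies $|g|\le\varepsilon$ and $f^j\le\varepsilon-1<0$. □

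Assumption 2 does not involve the constant terms, so it excludes constraints such as $|z|^2=1$. For quadratic forms it can be weakened to admit them.

**Corollary 1.** Consider the system $z^\top Q_iz=c_i$ for $i\le m$ and $z^\top Q_iz\le c_i$ for $m<i\le m+q$, with $\|Q_\lambda\|\le|\lambda|$ and $|c|\le1$. Let $\gamma\in(0,1]$ and $C(m+q)(\ln T)^9\le N\le n$, with $C$ large. Suppose that every unit $\lambda$ whose last $q$ components are nonnegative satisfies at least one of the following:

- $\lambda\cdot c\ge\gamma$;
- $Q_\lambda$ has $N$ eigenvalues $\le-\gamma$.

Then the system is solvable, and it can be solved to accuracy $\varepsilon$ with the probability and the work stated in Theorem 2.

*Proof:* Introduce $y\in\mathbb R^N$, replace each $c_i$ by $c_i|y|^2$, and add the inequality $1-|y|^2\le0$. Let $(\lambda,t)$ be an admissible unit multiplier.

If $\lambda\cdot c+t\ge\gamma/4$, the block $y$ supplies $N$ eigenvalues $\le-\gamma/4$. Otherwise $t<\frac14+|\lambda|$, so $|\lambda|\ge\frac13$ and $\lambda\cdot c<\gamma|\lambda|$. Then $Q_\lambda$ has $N$ eigenvalues $\le-\gamma/3$.

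After scaling by a constant, Theorem 2 applies. Since $|y|>1$, the point $z/|y|$ has the required accuracy. □

The next result shows that the index must grow at least linearly with the number of equations, whatever method is used.

**Proposition 1.** For infinitely many $m$, there is an unsolvable system of $m$ quadratic equations in which every nonzero combination of the quadratic parts has at least $(m-1)/4$ negative eigenvalues.

*Proof:* Let $k\ge36$ be a multiple of 4. Consider the upper triangular $k\times k$ matrices $X$ supported on the first $k/4$ diagonals, whose entries along each diagonal are the values of a polynomial of degree less than $k/4$. They form a space of dimension $k^2/16\ge2k+1$.

If $X\ne0$, its lowest nonzero diagonal has at least $k/2$ nonzero entries, so $\operatorname{rank}X\ge k/2$. The form $x^\top Xy$ on $\mathbb R^{2k}$ has $\operatorname{rank}X$ negative eigenvalues. Take $m=2k+1$ independent forms of this kind. They map $\mathbb R^{2k}$ into $\mathbb R^{2k+1}$, so they omit some right-hand side. □

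## Conclusion

For quadratic systems, an index that is nearly linear in the number of constraints gives a globally convergent method whose work is polynomial in the dimension and in $\ln(1/\gamma)$. No regularity of the Jacobian is assumed. The algorithm constructs a region in which the Jacobian is well conditioned, and Newton's method takes over there.

Assumption 2 is a promise which the algorithm does not verify. The work is counted in real operations, rounding errors have not been analysed, and the constants are too large for practical use. We do not know whether the factor $(\ln T)^9$ can be removed, which would bring the algorithm within a constant factor of Agrachev's existence threshold.

## Appendix

The proofs use the following published results.

**(A1)** [18] If $X$ is a centred Gaussian matrix of size $d_1\times d_2$, then $\mathbb E\|X\|\le C\sigma\sqrt{\ln(d_1+d_2)}$. Here $\sigma^2$ is the larger of the variance parameters $\|\mathbb EXX^\top\|$ and $\|\mathbb EX^\top X\|$.

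**(A2)** [11] Let $F$ be Lipschitz with constant $\sigma$. Then $F(\zeta)$ differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/2\sigma^2}$. The expected maximum of $k$ such functions exceeds their largest mean by at most $\sigma\sqrt{2\ln k}$. If $F$ is a seminorm and $0\preceq\Gamma\preceq tI$, then $\mathbb EF(\Gamma^{1/2}\zeta)\le\sqrt t\,\mathbb EF(\zeta)$.

**(A3)** [7], [11] If $F$ is a symmetric bilinear map into a seminormed space and $\zeta'$ is an independent copy of $\zeta$, then $\mathbb E\|F(\zeta,\zeta)-\mathbb EF(\zeta,\zeta)\|\le2\,\mathbb E\|F(\zeta,\zeta')\|$. If $F$ is a polynomial of degree at most two with values in such a space, then $\Pr(\|F(\zeta)\|>t\,\mathbb E\|F(\zeta)\|)\le Ce^{-t/C}$.

**(A4)** (Sudakov; see [11].) If $\mathbb E\sup_{x\in\mathcal B}x^\top\zeta\le\sigma$, then $\mathcal B$ contains an $\varepsilon$-net with at most $\exp(C\sigma^2/\varepsilon^2)$ points.

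**(A5)** (Ball–Barthe; see [6].) If $\sum r_kr_k^\top=I$ and all $t_k>0$, then $\det\sum t_kr_kr_k^\top\ge\prod t_k^{|r_k|^2}$.

**(A6)** [19] The ellipsoid method minimizes a convex function over a convex body, given values, subgradients and separating hyperplanes. Its work is polynomial in the dimension and in the logarithms of the inverse accuracy, the variation of the function, and the ratio of the outer and inner radii of the body.
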